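# A graph-by-graph lower bound for randomized dynamical sampling of bandlimited signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Needell and Tang showed that $O(k\log k)$ random space-time samples of a heat diffusion suffice to recover a $k$-bandlimited graph signal stably. We show that the diffusion never improves on the best static random sampling of the same graph by more than a factor depending on the stability constant.

Consider any of their three regimes, with arbitrary sampling distributions and their inverse-probability weights. Suppose that, with probability at least $1/2$, a set of $M$ space-time samples retains a fraction $a$ of the energy of every $k$-bandlimited diffusion field. Then $O(a^{-4}M)$ static samples from a suitable distribution retain a fraction $\Omega(a)$ of the energy of every $k$-bandlimited signal, with the same probability. The implied constants do not depend on the graph, the bandwidth, the time step or the horizon. For $m$ fixed sensors, $M$ can be replaced by $m+k$, and a converse holds.

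For fixed $a$, it follows that order $k\log k$ is necessary in all three regimes on discrete tori of fixed dimension, and on every graph when $k$ is the number of vertices. Two examples mark the limits of the theorem. It fails when the heat operator is replaced by a general positive definite contraction, and for fixed sensors the factor $a^{-4}$ cannot be reduced below order $a^{-1}$.

## 1. Introduction

### 1.1 The cost of random space-time sampling over graphs

A signal on a network is often observed while it diffuses. Dynamical sampling [2] uses the known dynamics to replace missing spatial samples by samples at later times. Huang, Needell and Tang [9] studied a random version of this idea for the heat equation on a weighted graph with a $k$-bandlimited initial state. They proposed three regimes:

1. Sensors are placed at random once and read at every time.
2. New locations are drawn at each time.
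3. Space-time locations are drawn directly.

In each regime they proved that a spectral graph weighted coherence, multiplied by $\log k$, bounds the number of draws needed for a stable embedding. With their optimal distributions this gives order $k\log k$.

Static random sampling obeys a bound of the same order [16]. Its true cost depends on the graph: it is of order $k$ on some graphs and $k\log k$ on others. One might expect the diffusion to remove the logarithm. The logarithm comes from regions that a random sample misses, and heat flows from these regions to vertices that are observed. The experiments in [9, Table 6.2] include a community graph on which 80 space-time samples do the work of 130 static ones.

We ask whether such a saving can grow with $k$. Is there a sequence of graphs on which random space-time sampling needs asymptotically fewer samples than the best static random sampling?

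### 1.2 Summary of contributions

For a fixed stability constant, the answer is no. Let $N_j(a)$ be the least number of draws with which regime $j$ attains the relative lower embedding constant $a$ with probability at least $1/2$. The minimum is over all sampling distributions, and the weights are those of [9]. Let $N_0(a)$ be the same quantity for static sampling. In regime 1 a draw is a sensor, however often it is read.

Theorem 4.7 gives absolute constants $c,C>0$ such that, for every graph, bandwidth, time step and horizon,

$$
N_0(ca)\le Ca^{-4}N_j(a)\qquad(j=2,3),
$$

$$
N_0(ca)\le Ca^{-4}\big(N_1(a)+k\big),\qquad N_1(ca)\le Ca^{-4}N_0(a).
$$

Whatever oversampling a graph forces in the static problem, it therefore also forces in every regime of [9], up to these factors. Up to the same factors and an additive $k$, the number of random fixed sensors needed does not depend on how long they are read.

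Section 5 gives three complements.

- For fixed $a$, the bound $O(k\log k)$ is optimal in all three regimes on discrete tori of fixed dimension, and on every graph when $k=n$.
- The theorem depends on the Markov structure of the heat flow. The upper bounds of [9] hold for more general evolution operators. We construct a positive definite contraction, polynomial in a graph Laplacian, for which two time instants remove the logarithm.
- For fixed sensors, a loss of order $a^{-1}$ is unavoidable.

The proof passes through a deterministic covering condition on the signals that concentrate on rarely sampled sets. Stability of a random design implies this condition. The heat flow transfers it between space-time and space. The condition then implies stability of a new design.

## 2. Related work

### 2.1 Dynamical sampling

The bounds of [9] have been extended to spectrally sparse signals [8] and to dynamics with a source term [7]. These works give sufficient conditions. Deterministic sensor placement on graphs is studied in [1].

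For fixed sensors, known obstructions concern conditioning. The smallest eigenvalue of the observability Gramian of a stable symmetric network decays exponentially in the number of nodes per sensor [15]. On the line, stable sampling of a bandlimited heat flow limits the gaps between sensors [3]. Neither result addresses the oversampling caused by randomness.

For the regimes of [9], the available lower bounds are the dimension count and the coupon collector obstruction on a graph with $k$ components. In that example the diffusion acts as the identity on the band [9, Section 4.4]. We know of no earlier graph-by-graph comparison with static random sampling.

### 2.2 Random sampling of subspaces

Moment or small-ball assumptions give lower embedding bounds with $O(k)$ samples [12, 20]. Without them the coupon collector example requires $k\log k$ [19, 22]. Sampling lower bounds for polynomials on the Boolean cube are obtained in [23]. Our comparison must cover all intermediate cases, and also vector-valued and stratified samples. We therefore prove the covering criterion that we use in full.

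Several ideas in the proofs come from elsewhere.

- Proposition 4.3 uses multiplicative weights [13]. It was suggested by Samorodnitsky's theorem that good erasure performance constrains the weight distribution of a binary linear code [18].
- Proposition 4.4 combines information-theoretic chaining, in the spirit of [4, 14], with a stopping argument of Burkholder [5] and the regret analysis of gradient descent [6].
- Proposition 4.6 uses Rota's dilation as in Stein's Littlewood–Paley theory [21] (see [24] for vector-valued versions). It also uses Rubio de Francia's passage from vector-valued to weighted inequalities [17].

## 3. Preliminaries and notation

### 3.1 Operators associated to graphs

A weighted graph on $[n]$ is given by a symmetric nonnegative matrix $W$. Loops are allowed, and all degrees are assumed positive. With $D$ the degree matrix and $\Delta t>0$, set

$$
L=I-D^{-1/2}WD^{-1/2},\qquad A=e^{-\Delta t\,L}.
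$$

### 3.2 Bandlimited diffusion fields

Fix an orthonormal eigenbasis of $L$ with eigenvalues $\sigma_1\le\dots\le\sigma_n$, and put $\lambda_l=e^{-\Delta t\,\sigma_l}$. The first $k$ eigenvectors form the matrix $U_k$. A signal is $k$-bandlimited if it lies in $\operatorname{span}(U_k)$. For a horizon $T\ge1$, write

$$
x_t=A^tx,\qquad \pi(x)=(x_0,\dots,x_{T-1}),\qquad f_T(\lambda)^2=\sum_{t=0}^{T-1}\lambda^{2t}.
$$

### 3.3 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm or the corresponding operator norm. A *weight* is a nonnegative vector $w$. We write $w(S)=\sum_{i\in S}w_i$, and $|w|$ for its total mass. Shannon entropy is denoted by $H$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 4. Sampling complexity of $k$-bandlimited diffusion fields

### 4.1 The space-time sampling procedure

A *design* consists of a regime, its sampling distributions and its numbers of draws. All draws are independent. As in [9], all probabilities are positive. Each design has a sampled energy $Q$:

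| Regime | Draws | $Q(x)$ |
|---|---|---|
| 0 (static) | $i_1,\dots,i_m\sim p$ on $[n]$ | $\sum_\ell \dfrac{x(i_\ell)^2}{m\,p(i_\ell)}$ |
| 1 | $i_1,\dots,i_m\sim p$ on $[n]$ | $\sum_\ell\sum_t \dfrac{x_t(i_\ell)^2}{m\,p(i_\ell)}$ |
| 2 | $m_t\ge1$ draws $i_{t,\ell}\sim p_t$ at time $t$, with $m=\sum_t m_t$ | $\sum_t\sum_\ell \dfrac{x_t(i_{t,\ell})^2}{m_t\,p_t(i_{t,\ell})}$ |
| 3 | $m$ pairs $(i_\ell,t_\ell)\sim p$ | $\sum_\ell \dfrac{x_{t_\ell}(i_\ell)^2}{m\,p(i_\ell,t_\ell)}$ |

In regimes 1–3, $Q(x)$ is the squared norm of the reweighted samples in [9], and $\mathbb EQ(x)=\|\pi(x)\|^2$. In regime 0, $\mathbb EQ(x)=\|x\|^2$.

**Definition 4.1.** Let $0<a<1$. A sample is *$a$-stable* if $Q(x)\ge a\,\mathbb EQ(x)$ for all $x\in\operatorname{span}(U_k)$. We denote by $N_j(a)$ the least $m$ for which some design in regime $j$ is $a$-stable with probability at least $1/2$.

The proof of [9, Theorem 4.6] establishes $(1-\delta)$-stability. This is the property behind the error bound in [9, Theorem 5.1].

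### 4.2 Admissible weights

A *sensor family* is a finite collection $(V_i)_{i\in\mathcal I}$ of matrices with $k$ columns such that $B_i=V_i^\top V_i$ satisfies $\sum_iB_i\preceq I$. For a weight $w$ on $\mathcal I$, define

$$
e_w(y)=\sum_i\min\{\|V_iy\|^2,\,w_i\},\qquad
K_\theta(w,\beta)=\{y\in\mathbb R^k:\ \|y\|=1,\ e_{w/\theta}(y)\le\beta\}.
$$

Roughly, a vector in $K_\theta(w,\beta)$ has almost all its energy on a set of $w$-mass at most $\beta\theta$.

**Definition 4.2.** The weight $w$ is *$\beta$-admissible* if, for every $\theta>0$, the set $K_\theta(w,\beta)$ can be covered by at most $e^\theta$ closed balls of radius $1/2$.

Admissibility is preserved when $w$ increases or $\beta$ decreases. It forces $K_{1/2}(w,\beta)=\emptyset$, because this set is symmetric and must fit in a single ball.

The first proposition derives admissibility from stability. The strata in its statement are needed for regime 2.

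**Proposition 4.3.** Suppose that $\mathcal I$ is partitioned into strata $\mathcal I_1,\mathcal I_2,\dots$ with $\|\sum_{i\in\mathcal I_s}B_i\|\le1/s$. Draw $m_s\ge1$ indices from a positive distribution $p_s$ on $\mathcal I_s$, all independently. Put $r_i=m_sp_s(i)$ for $i\in\mathcal I_s$, and let $G=\sum_\ell B_{i_\ell}/r_{i_\ell}$, summed over all draws.

If $0<a\le1$ and $\mathbb P(G\succeq aI)\ge1/2$, then the weight $7(r_i+\operatorname{tr}B_i)$ is $2^{-14}a$-admissible.

The second proposition goes in the other direction.

**Proposition 4.4.** Let $w$ be a positive $\beta$-admissible weight with $w_i\ge\|B_i\|$ for all $i$. Let $0<\varepsilon\le1/2$, and draw $m\ge C\beta^{-2}|w|\log(1/\varepsilon)$ indices independently from $w/|w|$. Then, with probability at least $1-\varepsilon$,

$$
\frac{|w|}{m}\sum_{\ell=1}^m\frac{B_{i_\ell}}{w_{i_\ell}}\succeq c\beta I.
$$

### 4.3 Transfer of weights along the heat flow

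We normalize diffusion fields with a polynomial comparable to $1/f_T$. Put

$$
c_j=\min\{j+1,T\}^{-1/2},\qquad
h(\lambda)=\sum_{j=0}^{T-2}c_j(\lambda^j-\lambda^{j+1})+T^{-1/2}\lambda^{T-1}.
$$

**Lemma 4.5.** For $0<\lambda\le1$ we have $h(\lambda)>0$ and $1/2\le h(\lambda)^2f_T(\lambda)^2\le9$.

Define $\Phi$, from scalar functions on $[n]$ to $\mathbb R^T$-valued functions on $[n]$, by

$$
(\Phi f)(i)=\big((A^th(A)f)(i)\big)_{0\le t<T}.
$$

Lemma 4.5 gives $\|\Phi\|\le3$. The next proposition says that $\Phi$ and $\Phi^*$ preserve concentration on sets of small weight, at a cost independent of $T$.

**Proposition 4.6.** Let $\Psi\in\{\Phi,\Phi^*\}$ and $0<\eta\le1$. For every weight $w$ on $[n]$ there is a weight $w'$ with $|w'|\le C\eta^{-2}|w|$ such that, for all $f$ and all $\theta>0$,

$$
\sum_i\min\Big\{\|(\Psi f)(i)\|^2,\frac{w_i}{\theta}\Big\}
\le27\sum_i\min\Big\{\|f(i)\|^2,\frac{w'_i}{\theta}\Big\}+15\eta\|f\|^2. \tag{4.1}
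$$

### 4.4 Comparison with static sampling

**Theorem 4.7.** There are absolute constants $c,C>0$ such that the following holds for every weighted graph and all $k\le n$, $T\ge1$, $\Delta t>0$, $0<a<1$ and $0<\varepsilon\le1/2$.

(a) Suppose that a design with $m$ draws in regime 1, 2 or 3 is $a$-stable with probability at least $1/2$. Then there is a distribution $p$ on $[n]$ such that static sampling from $p$ is $ca$-stable with probability at least $1-\varepsilon$, whenever the number of draws satisfies

$$
m'\ge Ca^{-4}(m+k)\log(1/\varepsilon).
$$

(b) Suppose that a static design with $m$ draws is $a$-stable with probability at least $1/2$. Then there is a distribution $p$ on $[n]$ such that regime 1 with distribution $p$ is $ca$-stable with probability at least $1-\varepsilon$, whenever it uses $m'\ge Ca^{-4}m\log(1/\varepsilon)$ sensors.

**Remark 4.8.**

- Let $M$ be the total number of space-time samples, so $M=mT$ in regime 1 and $M=m$ otherwise. Stability forces $M\ge k$, hence $m+k\le2M$. This gives the statements in the abstract and in Section 1.2.
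- No upper embedding bound is assumed.
- The inequality displayed in [9, Theorem 4.6] is $Q(x)\ge(1-\delta)f_T(\lambda_k)^2\|x\|^2$. If only this is assumed, part (a) applies with $a=(1-\delta)f_T(\lambda_k)^2/f_T(\lambda_1)^2$.
- The new distribution $p$ depends on the original design. We do not claim that uniform static sampling matches uniform space-time sampling, nor do we prove part (b) for regimes 2 and 3.
- The constants from the proof are very large. The theorem concerns orders of growth and is compatible with the savings observed in [9].

## 5. Consequences and examples

### 5.1 Graphs on which the logarithm is necessary

**Corollary 5.1.** Suppose that there are $r\ge3$ unit vectors with disjoint supports, each within distance $c\sqrt a$ of $\operatorname{span}(U_k)$, where $c$ is a sufficiently small absolute constant. Then, for all $T$ and $\Delta t$,

$$
N_j(a)+k\ge c\,a^3r\log r\qquad(j=1,2,3).
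$$

In particular:

(i) On every graph, if $k=n\ge n_0(a)$, then $N_j(a)\ge c\,a^3n\log n$.

(ii) On the nearest-neighbour torus $(\mathbb Z/N\mathbb Z)^d$, if $k\ge k_0(a,d)$, then $N_j(a)\ge c(a,d)\,k\log k$.

### 5.2 A dynamics that removes the logarithm

The results of [9] extend to evolution operators such as polynomials in $L$. Theorem 4.7 does not.

**Proposition 5.2.** There is an absolute constant $a_0>0$ with the following property. For every large even $n$, there are a connected weighted graph and a polynomial $g$ such that $A=g(L)$ satisfies $\frac12I\preceq A\preceq I$ and, for $k=n$ and $T=2$,

$$
N_j(a_0)\le Cn\quad(j=1,2,3),\qquad N_0(a)\ge cn\log n\quad\text{for every }a.
$$

On the same graph with $k=n/2$, one has $N_0(a_0)\le Ck$.

### 5.3 Dependence on the stability constant

When $a$ is small, one sensor can follow several modes that decay at very different rates.

**Proposition 5.3.** For every integer $J\ge1$, put $a=1/(10J)$. There are arbitrarily large weighted graphs and horizons $T$ such that, for the heat flow with $\Delta t=1$ and $k=n$,

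$$
N_0(a')\ge c\,a^{-1}\big(N_1(a)+k\big)\qquad\text{for every }a'\in(0,1).
$$

For regime 1, the best exponent of $1/a$ in Theorem 4.7(a) therefore lies between 1 and 4. We have not determined it.

## References

[1] A. Aldroubi, V. Bailey, I. Krishtal, B. Miller, A. Petrosyan, *Reconstructing graph signals from noisy dynamical samples*, arXiv:2411.12670.

[2] A. Aldroubi, C. Cabrelli, U. Molter, S. Tang, *Dynamical sampling*, Appl. Comput. Harmon. Anal. 42 (2017).

[3] A. Aldroubi, K. Gröchenig, L. Huang, P. Jaming, I. Krishtal, J. L. Romero, *Sampling the flow of a bandlimited function*, J. Geom. Anal. 31 (2021).

[4] A. Asadi, E. Abbe, S. Verdú, *Chaining mutual information and tightening generalization bounds*, NeurIPS (2018).

[5] D. L. Burkholder, *Distribution function inequalities for martingales*, Ann. Probab. 1 (1973).

[6] N. Cesa-Bianchi, P. Long, M. Warmuth, *Worst-case quadratic loss bounds for prediction using linear functions and gradient descent*, IEEE Trans. Neural Networks 7 (1996).

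[7] L. Gong, L. Huang, *Randomized space-time sampling for affine graph dynamical systems*, arXiv:2509.16818.

[8] L. Huang, D. Li, S. Tang, Q. Yao, *Random space-time sampling and reconstruction of sparse bandlimited graph diffusion field*, arXiv:2410.18005.

[9] L. Huang, D. Needell, S. Tang, *Robust recovery of bandlimited graph signals via randomized dynamical sampling*, arXiv:2109.14079 (2021).

[10] T. Hytönen, J. van Neerven, M. Veraar, L. Weis, *Analysis in Banach Spaces, Volume I*, Springer, 2016.

[11] B. S. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977).

[12] V. Koltchinskii, S. Mendelson, *Bounding the smallest singular value of a random matrix without concentration*, arXiv:1312.3580.

[13] N. Littlestone, M. Warmuth, *The weighted majority algorithm*, Inform. and Comput. 108 (1994).

[14] J. Liu, *Simple and sharp generalization bounds via lifting*, preprint (2025).

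[15] F. Pasqualetti, S. Zampieri, F. Bullo, *Controllability metrics, limitations and algorithms for complex networks*, arXiv:1308.1201.

[16] G. Puy, N. Tremblay, R. Gribonval, P. Vandergheynst, *Random sampling of bandlimited signals on graphs*, Appl. Comput. Harmon. Anal. 44 (2018).

[17] J. L. Rubio de Francia, *Factorization theory and $A_p$ weights*, Amer. J. Math. 106 (1984).

[18] A. Samorodnitsky, *An upper bound on $\ell_q$ norms of noisy functions*, IEEE Trans. Inform. Theory 66 (2020).

[19] M. Sonnleitner, M. Ullrich, *On the power of iid information for linear approximation*, arXiv:2310.12740.

[20] N. Srivastava, R. Vershynin, *Covariance estimation for distributions with $2+\varepsilon$ moments*, Ann. Probab. 41 (2013).

[21] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*, Princeton University Press, 1970.

[22] J. A. Tropp, *Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix*, arXiv:2501.16578.

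[23] T. Weinberger, *Subspace uncertainty and sharp sampling thresholds on the Boolean cube*, arXiv:2610.12358.

[24] Q. Xu, *$H^\infty$ functional calculus and maximal inequalities for semigroups of contractions on vector-valued $L_p$-spaces*, Int. Math. Res. Not. (2015).

## 6. Supplementary material: proofs

### 6.1 Proof of Proposition 4.3

Put $v_i=r_i+\operatorname{tr}B_i$ and $\beta=2^{-14}a$. Since $K_{7\theta}(7v,\beta)=K_\theta(v,\beta)$, it suffices to cover $K_\theta(v,\beta)$ by $e^{7\theta}$ balls of radius $1/2$.

If $\theta<1$, this set is empty. Indeed, for a unit vector $y$,

$$
e_{v/\theta}(y)=\sum_i\|V_iy\|^2=\mathbb E\,y^\top Gy\ge a/2.
$$

Now let $\theta\ge1$, and let $\mathcal Y_0\subset K_\theta(v,\beta)$ be a maximal set with pairwise distances greater than $1/2$. We show that $|\mathcal Y_0|\le e^{7\theta}$.

*Step 1: fixing a profile.* For $y\in\mathcal Y_0$ set

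$$
u_s(y)=\sum_{i\in\mathcal I_s}\min\{\theta\|V_iy\|^2,v_i\}.
$$

Then $\sum_su_s(y)\le\beta\theta$ and $u_s(y)\le\theta/s$. Call a stratum *early* if $s\le4\theta$, and *late* otherwise. On late strata, $u_s\le1/4$.

The integers $n_s=\lceil u_s(y)/\beta\rceil$, for $s$ early, have sum at most $5\theta$. There are at most $2^{9\theta}$ such sequences. Pass to a subset $\mathcal Y$ on which the sequence is constant and $|\mathcal Y|\ge2^{-9\theta}|\mathcal Y_0|$.

*Step 2: splitting the sample.* Reveal the draws one at a time. Maintain a positive function $F$ on $\mathcal Y$, initially equal to $1/|\mathcal Y|$. For a draw from stratum $s$, do the following.

1. If $s$ is late, multiply $F(y)$ by $\exp(4u_s(y)/m_s)$. In either case, let $\nu$ be the probability measure proportional to the resulting $F$.
2. Observe the index $i$, and put
$$
Z(y)=\theta\|V_iy\|^2/r_i,\qquad R=v_i/r_i\ge1,\qquad \delta=-\log\mathbb E_\nu e^{-Z}.
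$$
3. If $\delta\le R$, *accept* the draw and multiply $F$ by $e^{-Z}$. Otherwise *reject* it and leave $F$ unchanged.

The potential $\Xi=\log\sum_yF(y)-\sum_{\text{rejected}}R$ starts at $0$. Operation 3 lowers it by $\min\{\delta,R\}$. We claim that

$$
\min\{\delta,R\}\le2\,\mathbb E_\nu\min\{Z,R\}. \tag{6.1}
$$

Let $q=\nu(Z>R)$. If $q\ge1/2$, then $R\le2qR$, which proves (6.1). If $q<1/2$, Jensen's inequality on $\{Z\le R\}$ gives

$$
\delta\le-\log(1-q)+\frac{\mathbb E_\nu[Z;Z\le R]}{1-q}\le2q+2\,\mathbb E_\nu[Z;Z\le R].
$$

Since $R\ge1$, this also proves (6.1).

Average (6.1) over $i\sim p_s$. Given the past, the expected loss in operation 3 is at most $2\mathbb E_\nu u_s/m_s$. For early strata, these losses total at most $2\beta\sum n_s\le10\beta\theta$. For a late stratum we have $4u_s/m_s\le1$, so operation 1 raises $\Xi$ by

$$
-\log\mathbb E_\nu e^{-4u_s/m_s}\ge\mathbb E_\nu\big(1-e^{-4u_s/m_s}\big)\ge2\,\mathbb E_\nu u_s/m_s.
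$$

This pays for the expected loss. Thus the final potential satisfies $\mathbb E\,\Xi\ge-10\beta\theta$.

Write $G=G_1+G_2$, where $G_1$ collects the accepted draws and $G_2$ the rejected ones. Then $\operatorname{tr}G_2\le\sum_{\text{rejected}}R$, and the final function satisfies

$$
F(y)\le|\mathcal Y|^{-1}e^{4\beta\theta}e^{-\theta y^\top G_1y}.
$$

Consequently,

$$
\mathbb E\Big[-\log\Big(\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}e^{-\theta y^\top G_1y}\Big)+\operatorname{tr}G_2\Big]\le14\beta\theta.
$$

Both terms in the bracket are nonnegative. By Markov's inequality, there is an outcome on which $G\succeq aI$ and the bracket is at most $42\beta\theta$. Fix such an outcome.

*Step 3: counting.* Let $E$ be spanned by the eigenvectors of $G_1$ with eigenvalues below $a/2$. On $E$ the quadratic form of $G_2$ is at least $a/2$, so $\dim E\le84\beta\theta/a$. Also,

$$
y^\top G_1y\ge\tfrac a2\operatorname{dist}(y,E)^2.
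$$

Let $\varphi$ be the fraction of $\mathcal Y$ within distance $1/8$ of $E$, and put $z=e^{-42\beta\theta}$. Since $e^{-a\theta/128}\le z^2$, we have $\varphi+(1-\varphi)z^2\ge z$. Hence $\varphi\ge z/(1+z)\ge z/2$.

The projections of these points onto $E$ lie in the unit ball and are more than $1/4$ apart. By comparing volumes, there are at most $9^{\dim E}$ of them. Therefore

$$
|\mathcal Y_0|\le2^{9\theta}\cdot2e^{42\beta\theta}\cdot9^{84\beta\theta/a}\le e^{7\theta}.\qquad\square
$$

### 6.2 Proof of Proposition 4.4

Write $K_\theta=K_\theta(w,\beta)$. Since $K_{1/2}$ is empty, $\beta<1$ and $\beta<\sum_i\|B_i\|\le|w|$. Put $\Lambda=10^{16}\beta^{-2}$ and $c_0=10^{-6}$.

Replacing a pair $(V_i,w_i)$ by $N$ copies of $(V_i/\sqrt N,w_i/N)$ changes neither the hypotheses nor the law of the sampled matrix. We may thus assume that $\Lambda w_i\le1$ for all $i$.

Let $\xi_i$ be independent Bernoulli variables with means $q_i=1-e^{-\Lambda w_i}\ge\Lambda w_i/2$, and set

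$$
G_\xi=\sum_i\frac{\xi_iB_i}{\Lambda w_i}.
$$

The main claim is

$$
\mathbb P(G_\xi\succeq c_0\beta I)>1/2. \tag{6.2}
$$

Suppose that it fails. Where $G_\xi\not\succeq c_0\beta I$, let $X=X(\xi)$ be a unit eigenvector for the smallest eigenvalue. Elsewhere let $X=0$. Then

$$
\|X\|\le1,\qquad \mathbb E\|X\|^2\ge\tfrac12,\qquad \mathbb E\,X^\top G_\xi X\le c_0\beta. \tag{6.3}
$$

*Step 1: successive descriptions of $X$.* Put $\theta_s=2^{s+8}$. Let $\mathcal P_{-1}$ be the trivial partition of the finite space $\{0,1\}^{\mathcal I}$. For $s\ge0$, let $\mathcal P_s$ minimize

$$
\mathbb E\|X-\mathbb E[X\mid\mathcal P]\|^2+H(\mathcal P)/\theta_s
$$

among partitions $\mathcal P$ that refine $\mathcal P_{s-1}$. Set $X_{-1}=0$, $X_s=\mathbb E[X\mid\mathcal P_s]$ and $\Delta_s=X_s-X_{s-1}$.

The space is finite and $\theta_s\to\infty$, so $X_s=X$ for all large $s$. By orthogonality, $\sum_s\mathbb E\|\Delta_s\|^2=\mathbb E\|X\|^2$. Comparing $\mathcal P_s$ with the competitor $\mathcal P_{s-1}$ gives

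$$
H(\mathcal P_s)-H(\mathcal P_{s-1})\le\theta_s\,\mathbb E\|\Delta_s\|^2.
$$

Summing the resulting geometric series, we obtain

$$
\sum_{s\ge0}H(\mathcal P_s)/\theta_s\le2. \tag{6.4}
$$

We next prove that

$$
\sum_{s\ge0}\mathbb E\,e_{w/\theta_s}(\Delta_s)\ge\beta/2048. \tag{6.5}
$$

For each integer $d\ge1$, fix a cover of $K_d$ as in Definition 4.2. Fix $s\ge1$, and abbreviate $\theta=\theta_{s-1}$, $\Delta=\Delta_s$ and $d=\lfloor\theta\|\Delta\|^2/16\rfloor$. Let $\mathcal S$ be the event that $d\ge1$ and $\Delta/\|\Delta\|\in K_d$.

On $\mathcal S$, let $z$ be the first centre in the cover of $K_d$ within distance $1/2$ of $\Delta/\|\Delta\|$, and put $Y=\sqrt{16d/\theta}\,z$. Off $\mathcal S$, put $Y=0$. Then $Y$ is $\mathcal P_s$-measurable.

Assign mass $e^{-1}$ to the value $0$ and mass $e^{-2d-1}$ to each pair $(d,z)$. The total is less than $1$, so Gibbs' inequality gives $H(Y)\le1+2\mathbb E[d\,1_{\mathcal S}]$.

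On $\mathcal S$ we have $\|\Delta\|\ge\sqrt{16d/\theta}$ and $\langle\Delta,z\rangle>0$. Hence

$$
2\langle\Delta,Y\rangle-\|Y\|^2\ge\frac{16d}{\theta}\Big(1-\Big\|\frac{\Delta}{\|\Delta\|}-z\Big\|^2\Big)\ge\frac{12d}{\theta}.
$$

The refinement of $\mathcal P_{s-1}$ by the value of $Y$ was a competitor at stage $s-1$. Its entropy is at most $H(\mathcal P_{s-1})+H(Y)$, and its squared error is at most $\mathbb E\|X-X_{s-1}-Y\|^2$. Minimality of $\mathcal P_{s-1}$ therefore gives

$$
\mathbb E\big[2\langle\Delta,Y\rangle-\|Y\|^2\big]\le H(Y)/\theta.
$$

It follows that $\mathbb E[d\,1_{\mathcal S}]\le1/10$. When $d\ge1$ we have $\|\Delta\|^2\le32d/\theta$, so $\mathbb E[\|\Delta\|^21_{\mathcal S}]\le4/\theta$.

Off $\mathcal S$ there are two cases. If $d=0$, then $\|\Delta\|^2<16/\theta$. If $d\ge1$, then $\Delta/\|\Delta\|\notin K_d$, and so

$$
\beta\|\Delta\|^2<\sum_i\min\{\|V_i\Delta\|^2,\,w_i\|\Delta\|^2/d\}\le64\,e_{w/\theta_s}(\Delta).
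$$

Altogether,

$$
\mathbb E\|\Delta_s\|^2\le\frac{64}{\beta}\,\mathbb E\,e_{w/\theta_s}(\Delta_s)+\frac{20}{\theta_{s-1}}\qquad(s\ge1).
$$

For $s=0$, the facts $K_{1/2}=\emptyset$ and $\|\Delta_0\|\le1$ give

$$
\beta\|\Delta_0\|^2\le e_{2w}(\Delta_0)\le512\,e_{w/\theta_0}(\Delta_0).
$$

Since $\sum_{s\ge1}20/\theta_{s-1}<1/4$, summing over $s$ and using (6.3) proves (6.5).

*Step 2: one scale for each sensor.* Fix $i$. Put $M_s=V_iX_s$ and $t_s=w_i/\theta_s$, and let

$$
\tau=\tau_i=\min\{s\ge0:\|M_s\|^2\ge t_s\}.
$$

If $\tau<\infty$, set $b_i=\sqrt{t_\tau}\,M_\tau/\|M_\tau\|$. If $\tau=\infty$, then $V_iX=0$; in that case set $b_i=0$, $M_\tau=0$ and $t_\tau=0$. Optional stopping gives

$$
\Gamma_i:=\mathbb E\langle b_i,V_iX\rangle=\mathbb E\big[\sqrt{t_\tau}\,\|M_\tau\|\big]\ge\mathbb E\,t_\tau=\mathbb E\|b_i\|^2.
$$

Write $dM_s=M_s-M_{s-1}$. Expanding $\|M_{\tau-1}\|^2$, or $\|V_iX\|^2$ when $\tau=\infty$, gives the pathwise inequality

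$$
\sum_{s<\tau}\|dM_s\|^2\le2\langle M_{\tau-1},M_\tau\rangle1_{\{\tau<\infty\}}-2\sum_{s\le\tau}\langle M_{s-1},dM_s\rangle.
$$

The last sum has mean zero, and $\|M_{\tau-1}\|^2\le2t_\tau$ when $\tau<\infty$. Also $\sum_{s\ge\tau}t_s=2t_\tau$. Therefore

$$
\sum_s\mathbb E\min\{\|dM_s\|^2,t_s\}\le(2\sqrt2+2)\Gamma_i\le5\Gamma_i.
$$

Put $\Gamma=\sum_i\Gamma_i$ and $\|b\|^2=\sum_i\|b_i\|^2$. By (6.5),

$$
\Gamma\ge\beta/10240,\qquad \mathbb E\|b\|^2\le\Gamma. \tag{6.6}
$$

*Step 3: a recursion over the sensors.* Put $\kappa=\Lambda^{1/4}$. List the indices with $\tau_i<\infty$ in increasing order of $\tau_i$, breaking ties by a fixed order. All sums in Steps 3 and 4 run over this list.

Start with $v=0\in\mathbb R^k$. At index $i$, set

$$
\rho_i=V_iv,\qquad \tilde b_i=b_i1_{\{\|\rho_i\|\le\kappa\|b_i\|\}},\qquad u_i=\tilde b_i-\frac{\xi_i\rho_i}{\Lambda w_i},
$$

and replace $v$ by $v'=v+\frac\Lambda2V_i^\top u_i$. For every $z\in\mathbb R^k$,

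$$
\frac{\|v'-z\|^2-\|v-z\|^2}{\Lambda}=\langle u_i,\rho_i-V_iz\rangle+\frac\Lambda4\|V_i^\top u_i\|^2.
$$

Since $\|B_i\|\le w_i\le1/\Lambda$, the last term is at most $\frac12\|b_i\|^2+\frac{\xi_i\|\rho_i\|^2}{2\Lambda w_i}$. Use $\langle\rho_i,V_iz\rangle\le\frac14\|\rho_i\|^2+\|V_iz\|^2$ and sum over the list. This gives

$$
\sum_i\langle\tilde b_i,V_iz\rangle\le\frac{\|z\|^2}{\Lambda}+z^\top G_\xi z+\frac12\|b\|^2+\sum_i\langle\tilde b_i,\rho_i\rangle-\frac14\sum_i\frac{\xi_i\|\rho_i\|^2}{\Lambda w_i}.
$$

Put $g_i=\min\{\|\rho_i\|^2,\kappa^2\|b_i\|^2\}$ and $g=\sum_ig_i$. The Cauchy–Schwarz inequality and $\sum_iB_i\preceq I$ give

$$
\sum_i\langle\tilde b_i,\rho_i\rangle\le\|b\|\sqrt g\le\frac g{32}+8\|b\|^2,
$$

$$
\sum_i\langle b_i-\tilde b_i,V_iz\rangle\le\frac{\|z\|\sqrt g}{\kappa}\le\frac g{32}+\frac{8\|z\|^2}{\kappa^2}.
$$

Thus, for every outcome $\xi$ and every $z$,

$$
\sum_i\langle b_i,V_iz\rangle\le\Big(\frac1\Lambda+\frac8{\kappa^2}\Big)\|z\|^2+z^\top G_\xi z+\frac{17}2\|b\|^2+\frac g{16}-\frac14\sum_i\frac{\xi_ig_i}{\Lambda w_i}. \tag{6.7}
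$$

*Step 4: the dependence of the list on the sample.* Fix $s$ and an atom $\mathcal A$ of $\mathcal P_s$. The part of the list with $\tau_i\le s$, together with its values $\tau_i$ and $b_i$, is constant on $\mathcal A$. Freeze these data and run the recursion with them on an arbitrary $\xi\in\{0,1\}^{\mathcal I}$. On $\mathcal A$ this agrees with the original recursion.

In the frozen recursion, $\zeta_i=g_i/(\kappa^2\|b_i\|^2)\in[0,1]$ depends only on the variables $\xi_j$ that precede $i$ in the list. For a number $\zeta\in[0,1]$ we have $\mathbb Ee^{-\xi_i\zeta}\le e^{-q_i\zeta/2}$. By successive conditioning,

$$
F_{\mathcal A}=\sum_{i:\,\tau_i=s}(q_i/2-\xi_i)\zeta_i
$$

satisfies $\mathbb Ee^{F_{\mathcal A}}\le1$. Jensen's inequality then gives $\mathbb E[F_{\mathcal A}\mid\mathcal A]\le\log(1/\mathbb P(\mathcal A))$.

Average over the atoms and multiply by $\kappa^2/(\Lambda\theta_s)$. Since $\|b_i\|^2=w_i/\theta_s$ when $\tau_i=s$, we obtain

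$$
\mathbb E\sum_{i:\,\tau_i=s}\frac{(q_i/2-\xi_i)g_i}{\Lambda w_i}\le\frac{\kappa^2H(\mathcal P_s)}{\Lambda\theta_s}.
$$

Sum over $s$, using (6.4) and $q_i\ge\Lambda w_i/2$:

$$
\mathbb E\sum_i\frac{\xi_ig_i}{\Lambda w_i}\ge\frac14\mathbb Eg-\frac{2\kappa^2}{\Lambda}. \tag{6.8}
$$

Take $z=10X$ in (6.7), and take expectations. By (6.8) the terms in $\mathbb Eg$ cancel. Using (6.3) and (6.6), we are left with

$$
\tfrac32\Gamma\le100c_0\beta+901\Lambda^{-1/2}<1.1\cdot10^{-4}\beta.
$$

This contradicts $\Gamma\ge\beta/10240$, and (6.2) follows.

*Step 5: a fixed number of draws.* Draw a Poisson number of indices, with mean $\Lambda|w|$, from $w/|w|$. The indicators that the indices occur have the law of $\xi$.

Put $m_0=\lceil4\Lambda|w|\rceil\le5\Lambda|w|$. The Poisson number exceeds $m_0$ with probability at most $1/4$. By (6.2), a block of $m_0$ draws therefore satisfies

$$
\sum_\ell \frac{B_{i_\ell}}{\Lambda w_{i_\ell}}\succeq c_0\beta I
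$$

with probability at least $1/4$.

A sample of size $m\ge m_0$ contains $J\ge m/(10\Lambda|w|)$ disjoint blocks. By Hoeffding's inequality, at least $J/8$ of them succeed, except with probability $e^{-J/32}$. In that event,

$$
\frac{|w|}m\sum_\ell\frac{B_{i_\ell}}{w_{i_\ell}}\succeq\frac{\Lambda|w|}{m}\cdot\frac J8\,c_0\beta I\succeq\frac{c_0\beta}{80}I.
$$

The assumed lower bound on $m$ makes $e^{-J/32}\le\varepsilon$. $\square$

### 6.3 Proofs of Lemma 4.5 and Proposition 4.6

**Proof of Lemma 4.5.** Let $J$ take values in $\{1,2,\dots,\infty\}$, with $\mathbb P(J>j)=\lambda^j$. Then

$$
h(\lambda)=\mathbb E\min\{J,T\}^{-1/2},\qquad s:=\sum_{t<T}\lambda^t=\mathbb E\min\{J,T\}.
$$

Jensen's inequality gives $h\ge s^{-1/2}$. Since $\mathbb P(J\le u)\le(1-\lambda)u$, we have $\mathbb EJ^{-1/2}\le2\sqrt{1-\lambda}$. Hence

$$
h\le T^{-1/2}+2\sqrt{1-\lambda}\le3s^{-1/2}.
$$

Finally $s/2\le f_T^2\le s$, because $(1+\lambda)f_T^2=\sum_{t<2T}\lambda^t$. $\square$

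We use the following form of the martingale square function inequality. It is the UMD property of $\ell^q(\ell^2)$ combined with the Kahane–Khintchine inequality; see [10, Chapters 3 and 4].

**Lemma 6.1.** Let $1<q<\infty$. Let $(d_{u,l})_u$, for $1\le l\le R$, be finite martingale difference sequences for a common filtration, with values in a Euclidean space and with arbitrary initial terms. Then

$$
\mathbb E\Big(\sum_l\Big\|\sum_ud_{u,l}\Big\|^q\Big)^{2/q}\asymp\mathbb E\Big(\sum_l\Big(\sum_u\|d_{u,l}\|^2\Big)^{q/2}\Big)^{2/q},
$$

with constants depending only on $q$.

**Proof of Proposition 4.6.**

*Step 1: a decomposition of $\Phi$.* Put $N=2T$. Let $\psi_u(\lambda)=\lambda^u-\lambda^{u+1}$ for $u<N$, and $\psi_N(\lambda)=\lambda^N$. Define $\alpha_u\in\mathbb R^T$ by $\alpha_u(t)=c_{u-t}1_{\{t\le u\}}$. Since $c_j$ is constant for $j\ge T-1$,

$$
\lambda^th(\lambda)=\sum_{u=0}^N\alpha_u(t)\psi_u(\lambda),\qquad\text{so}\qquad \Phi=\sum_{u=0}^N\alpha_u\otimes\psi_u(A).
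$$

Write $\alpha_u=\alpha_u'+\alpha_u''$, where $\alpha_u''$ retains the entries with $u-t+1\le\eta(t+1)$. Let $\Phi=\Phi'+\Phi''$ be the corresponding decomposition.

The entries of $\alpha_u''$ vanish unless $u<N$ and $u-t+1\le T$. Thus the $t$-th multiplier of $\Phi''$ lies between $0$ and $2\sqrt{\eta(t+1)}\,\lambda^t(1-\lambda)$. For $\lambda<1$ we have $\sum_t(t+1)\lambda^{2t}\le(1-\lambda)^{-2}$, and for $\lambda=1$ the multiplier vanishes. Hence

$$
\|\Phi''\|^2\le4\eta.
$$

A nonzero entry of $\alpha_u'$ has $\eta(u+2)/2<u-t+1\le u+1$. Using $c_j^2\le1/T+1/(j+1)$, we get

$$
\|\alpha_u'\|^2\le2+\log(2/\eta)=:\alpha^2.
$$

Taking adjoints covers the case of $\Phi^*$. In both cases we have $\Psi=\Psi'+\Psi''$, where $\|\Psi''\|^2\le4\eta$ and

$$
\Psi'=\sum_uC_u\otimes\psi_u(A)
$$

for matrices $C_u$ with $\|C_u\|\le\alpha$.

*Step 2: a vector-valued inequality.* The matrix

$$
P=D^{-1/2}A^{1/2}D^{1/2}=\exp\big(-\tfrac{\Delta t}2(I-D^{-1}W)\big)
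$$

is stochastic. It is reversible for the probability measure $\mu$ proportional to the degrees. Let $Z_0,\dots,Z_N$ be the stationary Markov chain with transition matrix $P$.

Given a function $f$ on $[n]$, put $\phi=\mu^{-1/2}f$. By reversibility,

$$
M_u:=(P^u\phi)(Z_u)=\mathbb E[\phi(Z_0)\mid Z_u,\dots,Z_N],\qquad \mathbb E[M_u\mid Z_0]=(P^{2u}\phi)(Z_0).
$$

Put $d_N=M_N$, and $d_u=M_u-M_{u+1}$ for $u<N$. Read in decreasing order of $u$, these are martingale differences with sum $\phi(Z_0)$. Moreover,

$$
\mathbb E\Big[\sum_uC_ud_u\,\Big|\,Z_0\Big]=(\mu^{-1/2}\Psi'f)(Z_0).
$$

Apply this to a finite family $(f_l)$. Use Lemma 6.1 with $q=5/4$, once for $(C_ud_{u,l})$ and once for $(d_{u,l})$. Conditional expectation is a contraction on $L^2(\ell^q(\ell^2))$, and the factors of $\mu$ cancel. We obtain

$$
\Big\|\sum_l\|(\Psi'f_l)(\cdot)\|^{5/4}\Big\|_{\ell^{8/5}}\le\gamma\,\Big\|\sum_l\|f_l(\cdot)\|^{5/4}\Big\|_{\ell^{8/5}},\qquad \gamma=(C\alpha)^{5/4}. \tag{6.9}
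$$

*Step 3: a weighted inequality.* We claim that there is a weight $\tilde w$ with $|\tilde w|\le|w|$ such that, for all $f$,

$$
\sum_iw_i^{3/8}\|(\Psi'f)(i)\|^{5/4}\le\gamma\sum_i\tilde w_i^{3/8}\|f(i)\|^{5/4}. \tag{6.10}
$$

We may assume that $|w|=1$ and that the left side is not identically zero. Let $\mathcal C\subset\mathbb R^n$ consist of the vectors $\sum_l\|f_l(\cdot)\|^{5/4}$, over all finite families satisfying

$$
\sum_l\sum_iw_i^{3/8}\|(\Psi'f_l)(i)\|^{5/4}=1.
$$

This set is convex, since families can be rescaled and concatenated. By Hölder's inequality and (6.9), it misses the open $\ell^{8/5}$ ball of radius $1/\gamma$.

By separation, there is a unit vector $\omega\in\ell^{8/3}$ with $\langle\omega,F\rangle\ge1/\gamma$ for all $F\in\mathcal C$. The elements of $\mathcal C$ are nonnegative, so we may replace $\omega$ by its entrywise absolute value. Then $\tilde w_i=\omega_i^{8/3}$ satisfies (6.10).

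*Step 4: truncation.* Put $w'=\gamma^{8/3}\eta^{-5/3}\tilde w$. Then $|w'|\le C\eta^{-2}|w|$. By scaling $f$, it suffices to prove (4.1) for $\theta=1$.

Let $S=\{i:\|f(i)\|^2>w_i'\}$, $f_0=f1_S$ and $f_1=f-f_0$. We have $\Psi f=\Psi f_1+\Psi''f_0+\Psi'f_0$. Since $\min\{s^2,w\}\le w^{3/8}s^{5/4}$ for $s\ge0$, the left side of (4.1) is at most

$$
27\|f_1\|^2+12\eta\|f\|^2+3\sum_iw_i^{3/8}\|(\Psi'f_0)(i)\|^{5/4}.
$$

By (6.10) and Hölder's inequality, the last sum is at most

$$
\gamma\,\tilde w(S)^{3/8}\|f\|^{5/4}=w'(S)^{3/8}(\eta\|f\|^2)^{5/8}\le w'(S)+\eta\|f\|^2.
$$

Finally, $\|f_1\|^2+w'(S)=\sum_i\min\{\|f(i)\|^2,w_i'\}$. This proves (4.1). $\square$

### 6.4 Proof of Theorem 4.7

Put $\Theta=\operatorname{diag}\big(h(\lambda_l)^2f_T(\lambda_l)^2\big)_{l\le k}$, so that $\frac12I\preceq\Theta\preceq9I$ and $\Phi^*\Phi U_k=U_k\Theta$. We use three sensor families:

$$
V_i^{\rm stat}y=(U_ky)(i),\qquad V_i^{\rm fix}y=\tfrac13(\Phi U_ky)(i),\qquad V_{(i,t)}^{\rm st}y=\tfrac13(A^th(A)U_ky)(i).
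$$

The map $y\mapsto x=\frac13h(A)U_ky$ is a bijection onto $\operatorname{span}(U_k)$, and

$$
\tfrac1{18}\|y\|^2\le\|\pi(x)\|^2\le\|y\|^2. \tag{6.11}
$$

Under this map $Q(x)=y^\top Gy$, where $G$ is the matrix of Proposition 4.3. The family is $V^{\rm fix}$ in regime 1 and $V^{\rm st}$ in regimes 2 and 3.

*Part (a).* Regimes 1 and 3 have a single stratum. In regime 2, time $t$ is stratum $t+1$. The hypothesis on strata holds because

$$
\tfrac19\lambda^{2t}h(\lambda)^2\le\frac{\lambda^{2t}}{f_T(\lambda)^2}\le\frac1{t+1}.
$$

By (6.11), $a$-stability implies $G\succeq\frac a{18}I$. Proposition 4.3 then gives a $\beta$-admissible weight with $\beta=2^{-14}a/18$ and mass at most $7(m+k)$.

In regimes 2 and 3, sum this weight over $t$. Since

$$
\sum_t\min\{s_t,w_t\}\le\min\Big\{\sum_ts_t,\sum_tw_t\Big\},
$$

the summed weight is $\beta$-admissible for $V^{\rm fix}$. In every regime we thus have a $\beta$-admissible weight $w$ for $V^{\rm fix}$ with $|w|\le7(m+k)$.

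Apply Proposition 4.6 with $\Psi=\Phi$, $\eta=\beta/30$ and $f=U_ky$. For unit $y$ and all $\theta>0$,

$$
e^{\rm fix}_{w/\theta}(y)\le27\,e^{\rm stat}_{w'/\theta}(y)+\beta/2.
$$

Hence $K_\theta^{\rm stat}(w',\beta/54)\subset K_\theta^{\rm fix}(w,\beta)$ for all $\theta$. We have proved:

$$
V^{\rm stat}\text{ has a }(\beta/54)\text{-admissible weight of mass at most }Ca^{-2}(m+k). \tag{6.12}
$$

Add $\|V_i^{\rm stat}\|^2+1/n$ to this weight. This preserves admissibility and increases the mass by $k+1$. Proposition 4.4 now gives part (a).

*Part (b).* Static stability forces $m\ge k$. Consider the sensor family $\hat V_iy=\frac19(U_k\Theta y)(i)$. For this family, $a$-stability implies $G\succeq\frac a{324}I$. Proposition 4.3 gives a $\beta$-admissible weight $w$ with $\beta=2^{-14}a/324$ and $|w|\le14m$.

For unit $y$, put $f=\frac13\Phi U_ky$. Then

$$
\|f\|\le1,\qquad f(i)=V_i^{\rm fix}y,\qquad \hat V_iy=\tfrac13(\Phi^*f)(i).
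$$

Apply Proposition 4.6 with $\Psi=\Phi^*$ and $\eta=\beta/30$. As above, it yields a $(\beta/54)$-admissible weight for $V^{\rm fix}$ of mass at most $Ca^{-2}m$. Add $\|V_i^{\rm fix}\|^2+1/n$ to it and apply Proposition 4.4. With probability at least $1-\varepsilon$, we obtain

$$
Q(x)\ge ca\|y\|^2\ge ca\|\pi(x)\|^2\qquad\text{for all }y.\qquad\square
$$

### 6.5 Proofs for Section 5

**Proof of Corollary 5.1.** Let $m=N_j(a)$. By (6.12), $V^{\rm stat}$ has a $\beta$-admissible weight $w$, where $\beta$ is a small absolute multiple of $a$ and $|w|\le Ca^{-2}(m+k)$.

Let $\phi_1,\dots,\phi_r$ be the given vectors, with supports $S_1,\dots,S_r$. If the constant in the hypothesis is small enough, there are unit vectors $y_l$ with $\|U_ky_l-\phi_l\|^2\le\beta/2$. They are more than $1$ apart.

At least $r/2$ of the supports satisfy $w(S_l)\le2|w|/r$. For these indices and $\theta=4|w|/(\beta r)$,

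$$
e_{w/\theta}(y_l)\le w(S_l)/\theta+\beta/2\le\beta.
$$

A ball of radius $1/2$ contains at most one $y_l$, so admissibility gives $r/2\le e^\theta$. Thus $|w|\ge\frac14\beta r\log(r/2)$, which proves the first assertion.

For (i), take the $n$ coordinate vectors.

For (ii), the case $k=n$ is covered by (i), so let $k<n$. The eigenvalues of $L$ are

$$
\frac1d\sum_{l=1}^d\big(1-\cos(2\pi\xi_l/N)\big),\qquad \xi\in\mathbb Z^d\cap(-N/2,N/2]^d.
$$

Counting lattice points gives $\sigma_{k+1}\ge c(d)k^{2/d}N^{-2}$. A cube of side $s<N$ supports a unit vector $\phi$, a product of sines, with

$$
\phi^\top L\phi=1-\cos\frac{\pi}{s+1}\le\frac5{s^2}.
$$

Its squared distance from $\operatorname{span}(U_k)$ is at most $\phi^\top L\phi/\sigma_{k+1}$.

Take $s=\lceil C(d)a^{-1/2}Nk^{-1/d}\rceil$, with $C(d)$ large enough for the distance hypothesis to hold. For $k\ge k_0(a,d)$, the torus contains $r\ge c(d)a^{d/2}k$ disjoint cubes of this side. The first assertion now gives (ii), after increasing $k_0$ to absorb the additive $k$. $\square$

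Both examples use the coupon collector bound

$$
N_0(a)\ge\tfrac18n\log n\qquad\text{for }k=n\text{ large and every }a. \tag{6.13}
$$

To see this, suppose that $m\le\frac18n\log n$. At least $n/2$ vertices have probability at most $2/n$, and each of them is missed with probability at least $n^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, all vertices are observed with probability at most $2/\sqrt n$.

**Proof of Proposition 5.2.** Kashin's theorem [11] provides an absolute constant $c_1>0$ with the following property. For every even $n$ there is a subspace $E\subset\mathbb R^n$ of dimension $n/2$ such that

$$
\|x\|_{\ell^1}\ge c_1\sqrt n\,\|x\|\qquad\text{for all }x\in E\cup E^\perp.
$$

By the Cauchy–Schwarz inequality, such vectors satisfy

$$
\|x1_{S^c}\|\ge\tfrac12c_1\|x\|\qquad\text{whenever }|S|\le c_1^2n/4. \tag{6.14}
$$

For large $n$, no coordinate vector lies in $E^\perp$. Hence $E$ contains a unit vector $u$ with no zero entry. After changing signs of coordinates, we may assume that $u>0$.

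Let $P_E$ be the orthogonal projection onto $E$. For small $\eta>0$, the matrix $B=uu^\top+\eta(P_E-uu^\top)$ has positive entries, and $Bu=u$. The graph with $W=\operatorname{diag}(u)B\operatorname{diag}(u)$ has $L=I-B$. The eigenvalues of $L$ are $0$ and $1-\eta$ on $E$, and $1$ on $E^\perp$. Therefore

$$
A=P_E+\tfrac12P_{E^\perp}
$$

is a polynomial in $L$.

Write $x=y+z$ with $y\in E$ and $z\in E^\perp$. At every vertex,

$$
x(i)^2+(Ax)(i)^2\ge\tfrac1{13}\big(y(i)^2+z(i)^2\big).
$$

Choose an absolute integer $\Lambda$ with $4e^{-\Lambda}\le c_1^2/4$. Use uniform distributions and $2\Lambda n$ space-time samples, divided equally between the two times in regime 2. In every regime each sample has weight $1/\Lambda$.

Let $S$ be the set of vertices that are not observed at both times. Then $\mathbb E|S|\le2e^{-\Lambda}n$, so $|S|\le c_1^2n/4$ with probability at least $1/2$. On this event, (6.14) gives

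$$
Q(x)\ge\frac{c_1^2}{52\Lambda}\|x\|^2\ge\frac{c_1^2}{104\Lambda}\|\pi(x)\|^2.
$$

Take $a_0=c_1^2/(104\Lambda)$. The static lower bound is (6.13). For $k=n/2$ the band is $E$, and (6.14) shows in the same way that $\Lambda n$ uniform static samples suffice. $\square$

**Proof of Proposition 5.3.** Consider a star with centre $0$, leaves $1,\dots,J$ and edge weights $W(0,j)=\gamma^j$, where $\gamma>0$ is small. Add loops so that $\deg(0)=1$ and $\deg(j)=1/J$. In the variable $\phi=D^{-1/2}x$, the quadratic form of $L$ is

$$
\sum_{j=1}^J\gamma^j(\phi(0)-\phi(j))^2,
$$

and the inner product is weighted by the degrees.

Let $F_j=\{\phi:\phi(0)=\dots=\phi(j)\}$. We keep $J$ fixed and let $\gamma\to0$. The Rayleigh quotient is $O(\gamma^j)$ on $F_{j-1}$, and at least a constant times $\gamma^j$ on $F_j^\perp$. By the min-max principle, the nonzero eigenvalues satisfy $\mu_j\asymp\gamma^j$ for $1\le j\le J$.

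Every limit of the unit eigenvector for $\mu_j$ lies in $F_{j-1}$. By orthogonality and downward induction on $j$, it spans $F_{j-1}\ominus F_j$. Evaluation at the centre has squared norm $(1+j/J)^{-1}$ on $F_j$. The squared value of this eigenvector at the centre therefore tends to

$$
\frac1{1+(j-1)/J}-\frac1{1+j/J}\ge\frac1{4J}.
$$

For the eigenvalue $0$, the squared value at the centre is $1/2$.

Take $T=\lceil\gamma^{-J-1}\rceil$. For the $J+1$ eigenvalues $\mu$, the normalized vectors $(e^{-t\mu})_{t<T}$ have pairwise inner products tending to $0$, as summing the geometric series shows. Hence, for small $\gamma$ and all signals on the star,

$$
\sum_{t<T}x_t(0)^2\ge\frac1{5J}\|\pi(x)\|^2. \tag{6.15}
$$

Now take $R$ disjoint copies of the star, with $R\ge e^J$ large, and let $k=n=R(J+1)$. Give each centre probability $1/(2R)$ and spread the remaining probability over the leaves. Draw $m=\lceil32R\log R\rceil$ sensors.

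By Chernoff's bound, with probability at least $1-1/R$ every centre is drawn at least half its expected number of times. By (6.15), the sample is then $1/(10J)$-stable. Thus $N_1(a)+k\le CR\log R$, while (6.13) gives $N_0(a')\ge\frac18JR\log R$. Since $J=1/(10a)$, the proposition follows. $\square$
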